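\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\II}{\mathrm{II}}
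\newcommand{\bmo}{\mathrm{bmo}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\As}[1]{\textup{($\mathscr{A}#1$)}}
\newcommand{\Qc}{\textup{($\mathscr{Q}$)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inn}{int}

\begin{document}
\title{Order-preserving quadratic BSDE systems and stochastic Riccati equations with regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-Markovian systems of backward stochastic differential equations (BSDEs) with locally Lipschitz generators, on a Brownian filtration, whose values are ordered by an arbitrary proper cone. A system is called order-preserving if strict comparison holds among its solutions with bounded martingale integrands. Under local Lipschitz bounds of quadratic type, we prove that every order-preserving system has a minimal and a maximal solution between any ordered pair of a bounded subsolution and a bounded supersolution. No smallness or triangular structure is needed. On the interior of the cone, a subhomogeneity condition gives uniqueness, which can fail without it. For systems of symmetric matrices of size at least two we determine all order-preserving generators, with no growth assumption: they are quadratic polynomials of Riccati type in the martingale integrand, subject to one explicit inequality. As an application, we remove the smallness condition from the results of Chen and Luo on non-homogeneous linear-quadratic control with regime switching.
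\end{abstract}

\textbf{MSC-classification}: 60H10, 93E20, 49N10.

\section{Introduction}
The stochastic Riccati equation (SRE) was derived by Bismut \cite{Bi} for linear-quadratic (LQ) control with random coefficients. It is a matrix-valued BSDE whose generator is quadratic in the martingale integrand. Peng \cite{Pe92} solved special cases by monotone approximation, and later listed both the general SRE and general quadratic BSDE systems as open problems \cite{Pe99}. Tang solved the SRE through the stochastic Hamiltonian system \cite{Ta03}, and again through dynamic programming \cite{Ta15}. For indefinite weights, Du \cite{Du} gave a subsolution criterion and Sun et al. \cite{SXY} proved solvability under uniform convexity. Ding et al. \cite{DWXZ} recently constructed a maximal solution in the presence of jumps. These general results rely on the control problem behind the equation.

With regime switching the SRE becomes a coupled system, and non-homogeneous terms add an adjoint BSDE with unbounded coefficients. Hu et al. \cite{HSX} treated both equations for a scalar state. Wen et al. \cite{WLXZ} treated the homogeneous multi-dimensional problem by control methods. Chen and Luo \cite{CL23,CL24} attacked the multi-dimensional system as a BSDE, by iterating on the coupling. Their contraction argument in \cite{CL24} requires $|DR^{-1}D^\top|$ to be small, where $D$ is the coefficient of the control in the diffusion and $R$ is its weight.

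This restriction reflects a gap in BSDE theory. In dimension one, comparison and monotone convergence solve quadratic BSDEs with arbitrary bounded data (Kobylanski \cite{Ko}; see \cite{HSWZ} for a recent Riccati iteration built on scalar comparison). Systems may have no solution (Frei and dos Reis \cite{FR}). General existence theorems assume small data \cite{Te}, a Markovian setting \cite{XZ}, or a diagonal, triangular or rank-one structure of the quadratic part \cite{HT,JZ,Ja,FHT}, and they do not cover the SRE. The SRE does share one feature with scalar equations: it preserves an order. Hu and Peng \cite{HP} gave an abstract necessary and sufficient condition for this property for Lipschitz vector and matrix equations, using the viability theory of \cite{BQR}. Two questions arise. Is order preservation by itself enough to solve a quadratic system? And which matrix equations have it?

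We answer both for locally Lipschitz generators. Our first contribution is a version of Kobylanski's theory for an arbitrary proper cone. Order preservation, which only involves solutions with bounded integrands, is equivalent to a pointwise inequality containing the curvature of the cone (Theorem \ref{th-1}). Under the quadratic bounds \As2 it yields minimal and maximal solutions between ordered barriers, on any finite horizon (Theorem \ref{th-2}). On the interior of the cone, a subhomogeneity condition gives comparison and uniqueness for unbounded integrands as well (Theorem \ref{th-3}).

Our second contribution is the classification of order-preserving systems of $n\times n$ symmetric matrices, $n\ge2$ (Theorem \ref{th-4}). Their generators must have Riccati form in the integrand, so the bounds \As2 hold automatically. When the quadratic coefficient is negative definite, they are exactly the SREs whose cost weights depend quasi-monotonically on the unknown. Regime switching is one instance of such dependence. A generator defined for all symmetric matrices must be affine in the integrand. Hence a constraint such as $R+D^\top PD>0$ is unavoidable, and a truly quadratic SRE is not a limit of order-preserving globally Lipschitz equations. Our last contribution is an application: the results of \cite{CL24} hold without the smallness condition (Theorem \ref{th-5}). For the SRE alone this is accessible by the control methods above. Here both equations are solved without using the control problem.

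The scalar proofs do not carry over, because a general cone has no lattice operations and truncating the generator destroys order preservation. We use a damped monotone iteration in the spirit of Sattinger \cite{Sa}, each step of which is a small-data contraction as in Tevzadze \cite{Te}. The main work is in three estimates: a logarithmic maximum principle, an energy bound that comes from order preservation, and a weak Harnack inequality. Logarithmic test functions are familiar from Moser's regularity theory. The necessity proof runs the equation forward in time, as in converse comparison theorems \cite{CHMP}. The scaling argument for uniqueness goes back to Krasnosel'skii \cite{Kr}; compare \cite{BH} and, for deterministic Riccati flows, \cite{GQ}. A deterministic predecessor of Theorem \ref{th-4} is due to Stokes \cite{St}: for $n\ge2$, a matrix ODE that preserves order in both time directions is a Riccati equation.

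Section 2 contains the setting and the five theorems. Section 3 proves them in the same order.

\section{Formulation and main results}
Fix $T<\infty$ and a $d$-dimensional Brownian motion $W$ with augmented filtration $(\mathcal F^W_t)$. Unless stated otherwise, processes are progressively measurable for this filtration, and $\E_\tau=\E[\,\cdot\,|\mathcal F^W_\tau]$. We write
\[
\|\phi\|_{(1)}=\sup_\tau\Big\|\E_\tau\int_\tau^T|\phi|\,dt\Big\|_\infty,\qquad \|\phi\|_{\bmo}=\big\||\phi|^2\big\|_{(1)}^{1/2},
\]
where $\tau\le T$ runs over stopping times. We use the energy inequality $\E(\int_0^T|\phi|^2dt)^2\le2\|\phi\|_{\bmo}^4$; see \cite{Ka}. The letter $c$ denotes positive constants that may change from line to line.

Let $\HH$ be a Euclidean space and $\cC\subset\HH$ a \emph{proper cone}: closed, convex, with nonempty interior and $\cC\cap(-\cC)=\{0\}$. Its dual cone $\cC^*$ is also proper. We write $p\le p'$ if $p'-p\in\cC$ and $p<p'$ if $p'-p\in\inn\cC$. Order intervals $[p,p']$ are compact. Fix $\be>0$ such that $-|p|\be\le p\le|p|\be$ for all $p$. Let $\cO\subset\HH$ be open, convex and order-convex, the last meaning that $[p,p']\subset\cO$ for $p,p'\in\cO$. Typical choices are $\HH$ and translates of $\inn\cC$. We consider
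\begin{equation}\label{bsde}
dP(t)=-F(t,P(t),\Lambda(t))\,dt+\Lambda(t)\,dW(t),\qquad P(T)=G,
\end{equation}
where $\Lambda=(\Lambda^1,\dots,\Lambda^d)\in\HH^d$ and $\Lambda\,dW=\sum_j\Lambda^jdW^j$. The following assumptions will be used.

\medskip
\noindent\As1 $F:[0,T]\times\Omega\times\cO\times\HH^d\to\HH$ is progressively measurable. On each compact subset of $\cO\times\HH^d$ it is bounded and Lipschitz, uniformly in $(t,\omega)$.

\medskip
\noindent\As2 For each compact $\cK\subset\cO$ there is $c$ such that, for $P,P'\in\cK$ and $a=1+|\Lambda|+|\Lambda'|$,
\[
|F(t,P,\Lambda)-F(t,P',\Lambda')|\le c\big(a^2|P-P'|+a|\Lambda-\Lambda'|\big).
\]

\noindent\As3 $\cO=\inn\cC$, and for each compact $\cK\subset\cO$ there is $c$ such that, for $\lambda\ge1$ and $P,\lambda P\in\cK$,
\[
F(t,\lambda P,\lambda\Lambda)\le\lambda F(t,P,\Lambda)+c(\lambda-1)(1+|\Lambda|)\be .
\]
We identify generators that agree for a.e. $(t,\omega)$, and often omit $t$.

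\begin{definition}
Let $\tau_0\le\tau_1\le T$ be stopping times. Let $P$ be continuous with values in a deterministic compact subset of $\cO$, let $\|\Lambda\|_{\bmo}<\infty$, and suppose that
\[
dP=-[F(t,P,\Lambda)+\rho]\,dt+\Lambda\,dW\quad\text{on }[\tau_0,\tau_1]
\]
for a pathwise integrable process $\rho$, called the \emph{defect}. Then $(P,\Lambda)$ is a \emph{supersolution} if $\rho\ge0$, a \emph{subsolution} if $\rho\le0$, and a \emph{solution} if $\rho=0$. If no interval is mentioned, it is $[0,T]$.
\end{definition}

\begin{definition}\label{def-op}
$F$ is \emph{order-preserving} if, for any two solutions $(P,\Lambda)$, $(P',\Lambda')$ on any $[\tau_0,\tau_1]$ with $\Lambda,\Lambda'$ bounded, $P(\tau_1)<P'(\tau_1)$ a.s. implies $P(\tau_0)<P'(\tau_0)$ a.s.
\end{definition}

Under \As1 and \As2, the usual non-strict comparison theorem for sub- and supersolutions implies this property (Remark \ref{rem-weak}).

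A point $\Delta\in\partial\cC$ is \emph{regular} if there are a unit vector $\nu_\Delta$ and a quadratic form $\II_\Delta$ on $\nu_\Delta^\perp$ such that, near $\Delta$,
\begin{equation}\label{graph}
\cC=\{\Delta+v+s\nu_\Delta:\ v\perp\nu_\Delta,\ s\ge\varphi(v)\},\qquad\varphi(v)=\tfrac12\II_\Delta(v)+o(|v|^2).
\end{equation}
Thus $\nu_\Delta$ is the inner normal and $\II_\Delta$ is the second fundamental form. The next condition is a boundary version of the viability conditions in \cite{BQR,HP}.

\medskip
\noindent\Qc\ For a.e. $(t,\omega)$, whenever $\Delta$ is regular, $P,P+\Delta\in\cO$, $\Lambda\in\HH^d$ and $V^1,\dots,V^d\perp\nu_\Delta$,
\[
\la\nu_\Delta,F(t,P+\Delta,\Lambda+V)-F(t,P,\Lambda)\ra+\tfrac12\sum_j\II_\Delta(V^j)\ge0 .
\]

\subsection{Matrix systems and the LQ problem}
In the \emph{matrix case}, $\HH=(\Sy^n)^\ell$, where $\Sy^n$ is the space of symmetric $n\times n$ matrices. The cone $\cC$ consists of the tuples of positive semidefinite matrices, and $\be=I$. For $i\le\ell$ we stack $\Lambda_i^1,\dots,\Lambda_i^d$ into an $nd\times n$ matrix $\Lambda_i$, and we let $n\times n$ matrices act blockwise on $\R^{nd}$.

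The LQ problem of \cite{CL24}, stated there for $d=1$, is as follows. Let $\alpha$ be a Markov chain on $\{1,\dots,\ell\}$ with generator $(q_{ij})$, independent of $W$, with $\alpha_0=i_0$. Over square-integrable $\R^m$-valued controls $u$ adapted to $(W,\alpha)$, minimize
\[
J(u)=\E\Big[\int_0^T\big(\la Q(X-q),X-q\ra+\la R(u-r),u-r\ra\big)dt+\la G(X(T)-g),X(T)-g\ra\Big]
\]
subject to $X(0)=x\in\R^n$ and
\[
dX=(AX+Bu+b)\,dt+(CX+Du+\sigma)\,dW .
\]
Here $C,D,\sigma$ have $nd$ rows, and all data are evaluated in the current regime.

\medskip
\noindent\As4 In each regime the data are bounded and $\mathcal F^W$-progressive ($G,g$ are $\mathcal F_T^W$-measurable), $Q\ge0$, $G\ge0$, and $R\ge\lambda_0I$ for a constant $\lambda_0>0$.

\medskip
In regime $i$ put
\[
\cR=R+D^\top P_iD,\quad \Gamma=\cR^{-1}(B^\top P_i+D^\top P_iC+D^\top\Lambda_i),\quad \psi=D^\top P_i\sigma-Rr-B^\top K_i-D^\top L_i .
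\]
The SRE and the adjoint BSDE are
\begin{align}
dP_i&=-\Big[P_iA+A^\top P_i+C^\top P_iC+C^\top\Lambda_i+\Lambda_i^\top C+Q-\Gamma^\top\cR\Gamma+\sum_jq_{ij}P_j\Big]dt+\Lambda_idW,\label{sre}\\
dK_i&=-\Big[A^\top K_i+C^\top L_i+\Gamma^\top\psi+Qq-P_ib-(C^\top P_i+\Lambda_i^\top)\sigma+\sum_jq_{ij}K_j\Big]dt+L_idW,\label{adj}
\end{align}
with $P_i(T)=G(i)$ and $K_i(T)=G(i)g(i)$.

\subsection{Main results}
We begin with a pointwise test for order preservation.

\begin{theorem}\label{th-1}
Let \As1 hold. Then $F$ is order-preserving if and only if \Qc\ holds. In that case, if $P$ is a subsolution and $P'$ a supersolution on $[\tau_0,\tau_1]$, both with bounded integrands, then $P(\tau_1)\le P'(\tau_1)$ implies $P\le P'$.
\end{theorem}

Our central result is that this property suffices for global existence.

\begin{theorem}\label{th-2}
Let \As1 and \As2 hold and let $F$ be order-preserving. Let $\underline P\le\overline P$ be a subsolution and a supersolution, and let $G$ be $\mathcal F_T^W$-measurable with $\underline P(T)\le G\le\overline P(T)$. Then \eqref{bsde} has solutions $P_{\min}$ and $P_{\max}$ between $\underline P$ and $\overline P$ such that every solution $P$ of \eqref{bsde} between $\underline P$ and $\overline P$ satisfies $P_{\min}\le P\le P_{\max}$.
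\end{theorem}

For $\HH=\R$, condition \Qc\ is empty and we recover Kobylanski's existence theorem for this class of generators. For systems it cannot be dropped: in the counterexample of \cite{FR} all constants are solutions, so barriers exist.

\begin{theorem}\label{th-3}
Let \As1--\As3 hold and let $F$ be order-preserving. For any subsolution $(P,\Lambda)$, any supersolution $(P',\Lambda')$ and any constant $\eta_0\ge0$,
\[
P(T)\le(1+\eta_0)P'(T)\quad\Longrightarrow\quad P\le(1+c\eta_0)P' .
\]
Here $c$ depends on the two pairs only through $\|\Lambda\|_{\bmo}$, $\|\Lambda'\|_{\bmo}$ and a compact subset of $\cO$ containing the values of $P,P'$. In particular, \eqref{bsde} has at most one solution.

Suppose also that, for some constant $c'$, $F(t,s\be,0)\ge-c's\be$ for small $s>0$ and $F(t,s\be,0)\le c's\be$ for large $s$, uniformly in $(t,\omega)$. Then \eqref{bsde} has exactly one solution for every $G$ with values in a compact subset of $\cO$.
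\end{theorem}

Without the inequality in \As3, uniqueness can fail (Example \ref{ex-non}). We next identify the order-preserving matrix systems.

\begin{theorem}\label{th-4}
In the matrix case with $n\ge2$, let \As1 hold. Then $F$ is order-preserving if and only if, for a.e. $(t,\omega)$ and each $i$, the following two conditions hold. First,
\begin{equation}\label{form}
F_i(t,P,\Lambda)=\bQ_i+\bC_i^\top\Lambda_i+\Lambda_i^\top\bC_i+\Lambda_i^\top\bM_i\Lambda_i ,
\end{equation}
where $\bQ_i\in\Sy^n$, $\bC_i\in\R^{nd\times n}$ and $\bM_i\in\Sy^{nd}$ depend only on $(t,\omega,P)$. Second, the quadratic form $h_i(P;x,z)=\la\bQ_ix,x\ra+2\la\bC_ix,z\ra+\la\bM_iz,z\ra$ satisfies
\begin{equation}\label{ineq}
h_i(P;x,z)\le h_i(P+\Delta;x,z-\Delta_iy)+\la\Delta_iy,y\ra
\end{equation}
whenever $P,P+\Delta\in\cO$, $\Delta\ge0$, $0\ne x\in\ker\Delta_i$ and $y,z\in\R^{nd}$. In this case:
\begin{enumerate}
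\item[(a)] \As2 holds, so Theorem \ref{th-2} applies.
\item[(b)] If $P^-<P<P^+$ in $\cO$, then $-(P_i-P_i^-)^{-1}\le\bM_i(P)\le(P_i^+-P_i)^{-1}$. In particular, if $\cO=\HH$, then $F$ is affine in $\Lambda$.
\item[(c)] If $\cO=\inn\cC$ and $\lambda\bM_i(\lambda P)\le\bM_i(P)$ for all $i$, $P$ and $\lambda\ge1$, then \As3 holds. On $\inn\cC$ this inequality holds whenever $F$ is concave in $(P,\Lambda)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem-weights}
Suppose that $\bM_i<0$ on $\cO$. Put $\mathbf R_i=-\bM_i^{-1}-P_i$, $\mathbf S_i=\bM_i^{-1}\bC_i$ and $\widetilde\bQ_i=\bQ_i-\bC_i^\top\mathbf S_i$. Then \eqref{form} takes the familiar shape
\[
F_i=\widetilde\bQ_i-(\mathbf S_i+\Lambda_i)^\top(\mathbf R_i+P_i)^{-1}(\mathbf S_i+\Lambda_i).
\]
With the running cost $w_i(P;x,u)=\la\widetilde\bQ_ix,x\ra+2\la\mathbf S_ix,u\ra+\la\mathbf R_iu,u\ra$, we have $h_i=\min_u\{w_i+\la P_iu,u\ra+2\la u,z\ra\}$. The right side of \eqref{ineq} equals
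\[
\min_u\big\{w_i(P+\Delta;x,u)+\la P_iu,u\ra+2\la u,z\ra+\la\Delta_i(u-y),u-y\ra\big\}.
\]
Minimizing in $y$ and applying Legendre duality in $z$, we see that \eqref{ineq} is equivalent to $w_i(P;x,\cdot)\le w_i(P+\Delta;x,\cdot)$. So these generators are precisely the SREs with quasi-monotone weights.

For instance, $F=-\theta\Lambda^\top P^{-1}\Lambda$ on $\{P>0\}$ has $\mathbf R=(\theta^{-1}-1)P$, and Theorem \ref{th-3} applies for $0<\theta\le1$. For $\theta=\frac12$ the solutions are the martingales of the affine-invariant Riemannian metric. Their monotonicity in $G$ is a continuous-time counterpart of the theorem of Lawson and Lim \cite{LL} on the least squares mean.
\end{remark}

Finally, we return to the LQ problem, for any $n\ge1$.

\begin{theorem}\label{th-5}
Let \As4 hold. Then \eqref{sre} has a unique solution with $P\ge0$ bounded and $\|\Lambda\|_{\bmo}<\infty$, and \eqref{adj} has a unique solution with $K$ bounded and $\|L\|_{\bmo}<\infty$. The feedback $u^*=-\Gamma X-\cR^{-1}\psi$ is admissible and optimal. The optimal value is
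\[
\la P_{i_0}(0)x,x\ra-2\la K_{i_0}(0),x\ra+\E\Big[\la Gg,g\ra+\int_0^T\pi_{\alpha_t}(t)\,dt\Big],
\]
where $\pi_i=\la Qq,q\ra+\la Rr,r\ra+\la P_i\sigma,\sigma\ra-2\la K_i,b\ra-2\la L_i,\sigma\ra-\la\cR^{-1}\psi,\psi\ra$.
\end{theorem}

\section{Proofs of the main results}
\subsection{Characterization of order preservation}
For $f\in\HH$, $V\in\HH^d$ and a function $\phi$ with a second-order Taylor expansion at $u$, set
\[
D\phi(u)V=\big(\la\nabla\phi(u),V^j\ra\big)_{j\le d},\qquad D^2\phi(u)[V]=\sum_j\la\nabla^2\phi(u)V^j,V^j\ra,
\]
\[
\cL_{f,V}\phi(u)=\tfrac12D^2\phi(u)[V]-\la\nabla\phi(u),f\ra .
\]
If $dU=-f\,dt+V\,dW$ and $\phi$ is smooth, then $\cL_{f,V}\phi(U)$ is the drift of $\phi(U)$.

We use Alexandrov's theorem \cite[Sections 6.3--6.4]{EG}. A concave function $\phi$ has a second-order expansion at almost every point; we call these points \emph{good}. Its distributional Hessian is a negative semidefinite measure whose absolutely continuous part is the pointwise Hessian. Hence, for a mollifier $\chi\ge0$ and fixed $f,V$,
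\begin{equation}\label{moll}
\cL_{f,V}(\phi*\chi)\le(\cL_{f,V}\phi)*\chi .
\end{equation}

For $\bg>0$ define
\begin{equation}\label{mu}
\mu_\bg(u)=\max\{s:s\bg\le u\}=\min_{\xi\in\cC^*,\,|\xi|=1}\frac{\la\xi,u\ra}{\la\xi,\bg\ra},\qquad\mu=\mu_\be .
\end{equation}
This function is concave and positively homogeneous, $\mu_\bg(u+s\bg)=\mu_\bg(u)+s$, and $\cC=\{\mu_\bg\ge0\}$. The function $\mu$ is $1$-Lipschitz. At a good point,
\[
\nabla\mu_\bg(u)\in\cC^*,\quad\la\nabla\mu_\bg(u),\bg\ra=1,\quad\la\nabla\mu_\bg(u),u\ra=\mu_\bg(u),\quad\nabla^2\mu_\bg(u)\bg=0 .
\]
Let $u$ be good for $\mu_\bg$, let $\Delta=u-\mu_\bg(u)\bg$ and $s>0$. Since $\mu_\bg(s\Delta+w)=s\mu_\bg(u+w/s)-s\mu_\bg(u)$, the point $s\Delta$ is regular. Its normal is $\nabla\mu_\bg(u)/|\nabla\mu_\bg(u)|$, and its second fundamental form is the restriction of $-\nabla^2\mu_\bg(u)/(s|\nabla\mu_\bg(u)|)$. So \Qc\ implies, for $P,P+s\Delta\in\cO$, any $V\in\HH^d$ and $\zeta=D\mu_\bg(u)V$,
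\begin{equation}\label{Qmu}
\big\la\nabla\mu_\bg(u),F(P+s\Delta,\Lambda+s(V-\bg\zeta))-F(P,\Lambda)\big\ra\ge\tfrac s2D^2\mu_\bg(u)[V],
\end{equation}
where $\bg\zeta=(\zeta_j\bg)_{j\le d}$.

Our comparison arguments use the following inequality, for $U,f\in\HH$, $V\in\HH^d$ and $a,\beta\ge0$:
\begin{equation}\label{star}
\cL_{f,V}\mu(u)\le a^2|U-u+\mu(u)\be|+a|D\mu(u)V|+\beta\qquad\text{for all good }u.
\end{equation}
It remains true if $f$ is increased in the order of $\cC$. It also remains true if $f$ is replaced by $f-\gamma_1U-\gamma_2\be$ with $\gamma_1,\gamma_2\ge0$, provided $a^2$ is increased by $\gamma_1$ and $\beta$ by $\gamma_2$. This is because $\la\nabla\mu(u),U\ra=\la\nabla\mu(u),U-u+\mu(u)\be\ra$.

\begin{lemma}\label{le-diff}
Assume \As1 and \Qc, and let $P,P'$ lie in a compact set $\cK\subset\cO$. Put $U=P'-P$, $V=\Lambda'-\Lambda$ and $f=F(P',\Lambda')-F(P,\Lambda)$. Then \eqref{star} holds with $\beta=0$ and with $a$ depending only on $\cK$ and a bound for $|\Lambda|+|\Lambda'|$. Under \As2 one can take $a=c(1+|\Lambda|+|\Lambda'|)$.
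\end{lemma}
\begin{proof}
We may assume that $\cK$ is convex. Fix a good $u$, let $s=1/N$ and put $(P_k,\Lambda_k)=(P,\Lambda)+ks(U,V)$. Apply \eqref{Qmu} with $\bg=\be$ at $(P_k,\Lambda_k)$. The argument of the first $F$ differs from $(P_{k+1},\Lambda_{k+1})$ by $s(\Delta-U,-\be\zeta)$. For large $N$, the Lipschitz bound on a fixed neighbourhood of the segment gives
\[
\la\nabla\mu(u),F(P_{k+1},\Lambda_{k+1})-F(P_k,\Lambda_k)\ra\ge s\big(\tfrac12D^2\mu(u)[V]-a^2|U-\Delta|-a|\zeta|\big).
\]
Sum over $k=0,\dots,N-1$.
\end{proof}

\begin{lemma}[Maximum principle]\label{le-max}
Let $U\ge0$ be bounded, with $dU=-f\,dt+V\,dW$ on $[\tau_0,\tau_1]$. Suppose that \eqref{star} holds for a.e. $(t,\omega)$ in this interval, with $\|a\|_{\bmo}\le a_0$ and $\|\beta\|_{(1)}<\infty$. Then, for $\eps>0$,
\begin{equation}\label{log}
\log(\mu(U(\tau_0))+\eps)\ge\E_{\tau_0}\Big[\log(\mu(U(\tau_1))+\eps)-\int_{\tau_0}^{\tau_1}\Big(ca^2+\frac{2\beta}\eps\Big)dt\Big],
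\end{equation}
where $c$ depends only on $|\be|$. Moreover, there is $\theta=\theta(a_0)\in(0,1)$ such that, for every constant $\eta>0$,
\begin{equation}\label{gain}
U(\tau_1)\ge\eta\be\ \text{ and }\ \|\beta1_{[\tau_0,\tau_1]}\|_{(1)}\le\theta\eta\quad\Longrightarrow\quad U\ge\theta\eta\be\ \text{ on }[\tau_0,\tau_1].
\end{equation}
\end{lemma}
\begin{proof}
The function $\log\mu$ is concave on $\inn\cC$. Let $u$ be good with $|u-U-\eps\be|\le\eps/2$. Then $\mu(u)\ge\eps/2$, and so $|U-u+\mu(u)\be|\le c\mu(u)$. With $\zeta=D\mu(u)V$,
\[
\cL_{f,V}(\log\mu)(u)=\frac{\cL_{f,V}\mu(u)}{\mu(u)}-\frac{|\zeta|^2}{2\mu(u)^2}\le ca^2+\frac{a|\zeta|}{\mu(u)}-\frac{|\zeta|^2}{2\mu(u)^2}+\frac{2\beta}\eps\le\Big(c+\frac12\Big)a^2+\frac{2\beta}\eps .
\]
By \eqref{moll}, the same bound holds for the drift of the bounded process $((\log\mu)*\chi)(U+\eps\be)$, if $\chi$ is supported in the ball of radius $\eps/4$. Localize, take conditional expectations and let the support shrink to a point. This gives \eqref{log}.

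For \eqref{gain}, take $2\theta=\exp(-ca_0^2-2)$ and $\eps=\theta\eta$. Applied from any stopping time in $[\tau_0,\tau_1]$, inequality \eqref{log} gives $\mu(U)+\theta\eta\ge2\theta\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-1}]
\emph{Sufficiency.} Assume \Qc, and let $P,P'$ be as in the statement. Extend $X=P'-P$ as a constant after $\tau_1$. By Lemma \ref{le-diff}, $X$ satisfies \eqref{star} with constant $a$ and $\beta=0$. Let $\eta\ge0$ be the least constant such that $U=X+\eta\be\ge0$ on $[\tau_0\vee(T-\delta),T]$. Then $U$ satisfies \eqref{star} with $\beta=a^2|\be|\eta$, and $U(T)\ge\eta\be$. Choose $\delta$ with $a^2|\be|\delta\le\theta$. If $\eta>0$, then \eqref{gain} contradicts its minimality. So $\eta=0$, and finitely many such steps give $X\ge0$ on $[\tau_0,T]$.

Suppose now that $X(\tau_1)>0$. Apply \eqref{log} to $X$ with $\beta=0$, divide by $|\log\eps|$ and let $\eps\to0$. The right side tends to $0$ by dominated convergence, and the left side tends to $-1_{\{\mu(X(\tau_0))=0\}}$. Hence $X(\tau_0)>0$.

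\emph{Necessity.} Fix $p,p+\Delta\in\cO$ with $\Delta$ regular, $Z\in\HH^d$, and $V^j\perp\nu:=\nu_\Delta$. Define the quadratic form $q_0(w)=\frac12\II_\Delta(\sum_jw_jV^j)$ on $\R^d$, and put
\[
\vartheta(t)=\la\nu,F(t,p,Z)-F(t,p+\Delta,Z+V)\ra-\tr q_0 .
\]
It suffices to prove that $\vartheta\le0$ a.e. Indeed, the admissible tuples $(p,\Delta,Z,V,\nu,q_0)$ have a countable dense subset, and $F$ is continuous.

Suppose not. By Lebesgue's differentiation theorem and Fubini's theorem, there are $t_0<T$ and $\eta>0$ for which
\[
\Omega_0=\Big\{\liminf_{t\downarrow t_0}\frac1{t-t_0}\int_{t_0}^t\vartheta\,ds>(d+1)\eta\Big\}\in\mathcal F^W_{t_0}
\]
has positive probability. Set $q_1(w)=q_0(w)+\eta|w|^2$ and
\[
B_t=W(t)-W(t_0),\qquad\varrho_t=|B_t|^2+t-t_0,\qquad m_t=q_1(B_t)-(t-t_0)\tr q_1=\int_{t_0}^t\nabla q_1(B_s)\,dW(s).
\]
For small $\delta>0$, put $\tau=t_0$ outside $\Omega_0$, and on $\Omega_0$ put
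\[
\tau=\inf\Big\{t>t_0:\ \varrho_t\ge\delta\ \text{ or }\int_{t_0}^t\vartheta\,ds<(d+1)\eta(t-t_0)\Big\}>t_0 .
\]
By \As1, the pathwise equations
\begin{align*}
P(t)&=p+ZB_t-\int_{t_0}^tF(s,P(s),Z)\,ds,\\
P'(t)&=p+\Delta+(Z+V)B_t+m_t\nu-\int_{t_0}^tF\big(s,P'(s),Z+V+\nu\nabla q_1(B_s)\big)\,ds
\end{align*}
have adapted solutions on $[t_0,\tau]$ that stay within $O(\sqrt\delta)$ of their starting points. They are solutions of the BSDE with bounded integrands. Write $P'(t)-P(t)=\Delta+v_t+s_t\nu$ with $v_t\perp\nu$. Then
\[
v_t=VB_t+O(t-t_0),\qquad s_t=q_1(B_t)-d\eta(t-t_0)+\int_{t_0}^t\vartheta\,ds+O(\sqrt\delta)(t-t_0).
\]
By \eqref{graph}, $\varphi(v_t)=q_0(B_t)+o(1)\varrho_t$, where $o(1)\to0$ uniformly as $\delta\to0$. For small $\delta$ we obtain
\begin{equation}\label{slack}
s_\tau-\varphi(v_\tau)\ge\tfrac12\eta\varrho_\tau>0\quad\text{on }\Omega_0 .
\end{equation}
Outside $\Omega_0$ redefine $P'(t_0)=p+\delta\be$. Then $P(\tau)<P'(\tau)$ a.s., while $P'(t_0)-P(t_0)=\Delta\in\partial\cC$ on $\Omega_0$. So $F$ is not order-preserving.
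\end{proof}

\begin{remark}\label{rem-weak}
Under \As2, the failure of \Qc\ also contradicts non-strict comparison for sub- and supersolutions. By \eqref{slack} there is $\gamma>0$, independent of small $\delta$, with $P'(\tau)-2\gamma(\tau-t_0)\be\ge P(\tau)$. Let $y_t=(2\kappa)^{-1}\log\E_t\exp(-2\kappa\gamma(\tau-t_0))$. Then $|y|\le\gamma\delta$ and $dy=-\kappa|\zeta|^2dt+\zeta\,dW$ with $\|\zeta\|_{\bmo}<\infty$. For large $\kappa$ and small $\delta$, \As2 shows that $P''=P'+(y_t-\gamma(t-t_0))\be$ is a supersolution. It satisfies $P''(\tau)\ge P(\tau)$, but $\mu(P''(t_0)-P(t_0))=y_{t_0}<0$ on $\Omega_0$.
\end{remark}

\subsection{Solvability of BSDE \eqref{bsde}}
In this subsection the assumptions of Theorem \ref{th-2} are in force, so \Qc\ holds. Since $\cO$ is open, convex and order-convex, there are $r\in(0,1]$ and a compact convex $\cK\subset\cO$ containing all the intervals $[\underline P(t)-2r\be,\overline P(t)+2r\be]$. On $\cK$ we have $|F|\le c(1+|\Lambda|^2)$. The reflected generator $-F(t,-P,-\Lambda)$ satisfies the same assumptions on $-\cO$, and reflection exchanges sub- and supersolutions.

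\begin{lemma}[Energy bound]\label{le-energy}
There is $c_0$ such that every sub- or supersolution with $\underline P\le P\le\overline P$ and defect $\rho$ satisfies $\|\Lambda\|_{\bmo}+\|\rho\|_{(1)}\le c_0$.
\end{lemma}
\begin{proof}
By reflection it suffices to treat supersolutions. Put $U=P-\underline P+r\be$ and $V=\Lambda-\underline\Lambda$. Then $dU=-f\,dt+V\,dW$ with $f\ge F(P,\Lambda)-F(\underline P,\underline\Lambda)$. The process $U$ takes values in a fixed interval $S=[r\be,c\be]$. Let $S_\delta$ be the closed $\delta$-neighbourhood of $S$. Then $S_{r/2}$ is a compact subset of $\inn\cC$. By \eqref{mu}, $m(u,\bg):=\mu_\bg(u)$ is positive and Lipschitz on $S_{r/2}\times S_{r/2}$.

\emph{Step 1: each $\bg$ controls one direction of $V$.} Let $\bg\in S_{r/2}$, and let $u$ be good for $\mu_\bg$ with $|u-U|\le r/4$. Put $\Delta=u-\mu_\bg(u)\bg$ and $\zeta=D\mu_\bg(u)V$. Since $0\le\Delta\le u$, we have $P-\Delta\in\cK$. Apply \eqref{Qmu} with $s=1$ at the point $(P-\Delta,\underline\Lambda+\bg\zeta)$. This gives
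\[
\cL_{f,V}\mu_\bg(u)\le\big\la\nabla\mu_\bg(u),F(\underline P,\underline\Lambda)-F(P-\Delta,\underline\Lambda+\bg\zeta)\big\ra\le c(1+|\underline\Lambda|^2+|\zeta|^2).
\]
So, for a large constant $\gamma$, the concave function $\phi_\bg=-\exp(-\gamma\mu_\bg)$ satisfies
\begin{equation}\label{one}
\cL_{f,V}\phi_\bg(u)\le c(1+|\underline\Lambda|^2)-c^{-1}|D\mu_\bg(u)V|^2 .
\end{equation}

\emph{Step 2: averaging over $\bg$ controls all directions.} We claim that, for a.e. $u\in S_{r/4}$ and all unit vectors $v\in\HH$,
\begin{equation}\label{all}
\int_{S_{r/2}}\la\nabla\mu_\bg(u),v\ra^2\,d\bg\ge c^{-1}.
\end{equation}
Since $\cC^*$ spans $\HH$, after changing the sign of $v$ there is a unit $\xi\in\cC^*$ with $\la\xi,v\ra\ge c^{-1}$. Let $\delta=r/8$. By \eqref{mu}, $m(u,u)=1$ and $m(u,u+\delta v)\le1-2c_*$, where $c_*>0$ does not depend on $u,v$. By the Lipschitz property there is a fixed $\delta'\in(0,\delta]$ such that
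\[
m(u,\bg)-m(u,\bg+\delta v)\ge c_*\qquad\text{for }|\bg-u|\le\delta' .
\]
Integrating over this ball gives $\int_{S_{r/2}}|\la\nabla_\bg m,v\ra|\,d\bg\ge c^{-1}$. Wherever $m$ is differentiable, its gradient equals that of a minimizing quotient in \eqref{mu}, so $\nabla_\bg m=-m\nabla_um$. Now \eqref{all} follows from the Cauchy--Schwarz inequality.

\emph{Step 3.} Let $\chi$ be a mollifier supported in the ball of radius $r/4$, and put $\Phi=\int_{S_{r/2}}\phi_\bg*\chi\,d\bg$. This function is smooth. By \eqref{moll}, \eqref{one} and \eqref{all},
\[
\cL_{f,V}\Phi(U)\le c(1+|\underline\Lambda|^2)-c^{-1}|V|^2 .
\]
As $\Phi$ is bounded on $S$, It\^o's formula bounds $\|V\|_{\bmo}$, and hence $\|\Lambda\|_{\bmo}$. Finally, choose $\xi\in\inn\cC^*$ with $\la\xi,\cdot\ra\ge|\cdot|$ on $\cC$. The equation for $\la\xi,P\ra$ gives $\|\rho\|_{(1)}\le c(1+\|\Lambda\|^2_{\bmo})$.
\end{proof}

The next lemma turns monotone convergence into uniform convergence in probability.

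\begin{lemma}[Weak Harnack inequality]\label{le-harnack}
Let $U\ge0$ satisfy $dU=-(f+\rho+\gamma)\,dt+V\,dW$ on $[0,T]$, where $\rho\ge0$ and $|f|\le a^2|U|+a|V|$. If $\eps>0$ and $|U(0)|+\E\int_0^T|\gamma|\,dt\le\eps$, then for all $s>0$,
\[
\mathbb P\Big(\sup_t|U(t)|\ge s\Big)\log\Big(1+\frac s\eps\Big)\le c\Big(1+\E\int_0^Ta^2dt\Big),
\]
where $c$ depends only on $\cC$.
\end{lemma}
\begin{proof}
Choose a basis $(\xi_k)$ of $\HH$ in $\inn\cC^*$ with $\la\xi_k,\cdot\ra\ge|\cdot|$ on $\cC$. Put $\phi=\sum_k\log(1+\la\xi_k,U\ra/\eps)$. Then $\phi\ge\log(1+|U|/\eps)$ and $\phi(0)\le c$. The drift of $\phi$ is at most
\[
c\,\frac{|f|+|\gamma|}{\eps+|U|}-c^{-1}\frac{|V|^2}{(\eps+|U|)^2}\le c'\Big(a^2+\frac{|\gamma|}\eps\Big).
\]
Stop when $|U|\ge s$, localize, and use Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-2}]
Let $\mathscr Y$ be the set of subsolutions $Y$ with $\underline P\le Y\le\overline P$ and $Y(T)\le G$. Let $\mathscr S$ be the set of supersolutions $P\le\overline P$ with $P(T)\ge G$ and $P\ge Y$ for all $Y\in\mathscr Y$. Then $\underline P\in\mathscr Y$ and $\overline P\in\mathscr S$, and Lemma \ref{le-energy} applies to both sets. We shall choose $\kappa$ large, then $\eps\in(0,r]$ small, and then $h\in(0,1)$ small, all independently of the element of $\mathscr S$.

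\emph{Step 1: a small correction.} Let $P\in\mathscr S$ have integrand $\Lambda$ and defect $\rho$, and put $a=1+|\Lambda|$. We solve
\begin{equation}\label{step}
\begin{aligned}
dU&=-\big[F(P,\Lambda)-F(P-U,\Lambda-V)-\kappa a^2U+h\rho\big]dt+V\,dW,\\
U(T)&=h(P(T)-G)
\end{aligned}
\end{equation}
in the ball $\|(U,V)\|:=\|U\|_\infty+\|V\|_{\bmo}\le\eps$, with $U$ continuous.

Consider first the linear equation $dU=(\kappa a^2U-f)\,dt+V\,dW$, $U(T)=\xi$. Assume that $\xi$ is bounded and $|f|\le af_1+f_2$, with $\|f_1\|_{\bmo}$ and $\|f_2\|_{(1)}$ finite. Discounting at rate $\kappa a^2$ and using martingale representation gives a unique solution with $U$ bounded. It\^o's formula for $|U|^2$ yields
\[
|U(\tau)|^2+\E_\tau\int_\tau^T|V|^2dt\le\|\xi\|_\infty^2+\frac1{2\kappa}\|f_1\|_{\bmo}^2+2\|U\|_\infty\|f_2\|_{(1)},
\]
and therefore
\begin{equation}\label{lin}
\|(U,V)\|\le4\big(\|\xi\|_\infty+\kappa^{-1/2}\|f_1\|_{\bmo}+\|f_2\|_{(1)}\big).
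\end{equation}
Map $(u,v)$ in the ball to the solution with $f=F(P,\Lambda)-F(P-u,\Lambda-v)+h\rho$ and $\xi=h(P(T)-G)$. For two points $(u,v),(u',v')$ put $w=|v|+|v'|$. By \As2, the difference of the two source terms is bounded by $af_1+f_2$, where
\[
f_1=c(a|u-u'|+|v-v'|),\qquad f_2=c(w^2|u-u'|+w|v-v'|).
\]
By \eqref{lin} and Lemma \ref{le-energy}, the map has Lipschitz constant at most $c(\kappa^{-1/2}+\eps)$, and the image of $0$ has norm at most $ch$. If $c(\kappa^{-1/2}+\eps)\le\frac12$ and $ch\le\eps/2$, it is a contraction of the ball. This solves \eqref{step}.

The pair $(\widetilde P,\widetilde\Lambda)=(P-U,\Lambda-V)$ has defect and terminal value
\begin{equation}\label{defect}
\widetilde\rho=(1-h)\rho+\kappa a^2U,\qquad\widetilde P(T)=G+(1-h)(P(T)-G).
\end{equation}

\emph{Step 2: $\widetilde P\le P$ and $\widetilde P\in\mathscr S$.} By \As2 there is $c_1$, independent of $\kappa,\eps,h$, such that for $0\le\eta\le\eps$,
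\begin{equation}\label{shift}
|F(\widetilde P\pm\eta\be,\widetilde\Lambda)-F(\widetilde P,\widetilde\Lambda)|\le c_1\eta(a^2+|V|^2).
\end{equation}
We require $\kappa\ge c_1$. Let $\eta\ge0$ be the least constant with $X:=U+\eta\be\ge0$. Then $\eta\le\eps$ and $X(T)\ge\eta\be$. By \eqref{step} and \eqref{shift}, the drift $-f$ of $X$ satisfies
\[
f\ge F(P,\Lambda)-F(\widetilde P-\eta\be,\widetilde\Lambda)-\kappa a^2X-c_1\eta|V|^2\be .
\]
Note that $X=P-(\widetilde P-\eta\be)$. By Lemma \ref{le-diff} and the observation after \eqref{star}, $X$ satisfies the hypotheses of Lemma \ref{le-max} with $\beta=c_1\eta|V|^2$. The bound $a_0$ depends on $\kappa$ and $c_0$, but not on $\eps$ or $h$. Require $c_1\eps^2\le\theta(a_0)$. Then \eqref{gain} forces $\eta=0$. Thus $U\ge0$, and $\widetilde P$ is a supersolution by \eqref{defect}.

Next let $Y\in\mathscr Y$ have integrand $Z$, and let $\eta\ge0$ be the least constant with $X:=\widetilde P+\eta\be-Y\ge0$. Again $\eta\le\eps$ and $X(T)\ge\eta\be$. Since $P\ge Y$, we have $U\ge\eta\be-X$. So \eqref{defect} and \eqref{shift} give
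\[
f\ge F(\widetilde P+\eta\be,\widetilde\Lambda)-F(Y,Z)-\kappa a^2X-c_1\eta|V|^2\be .
\]
As $\|Z\|_{\bmo}\le c_0$, the constant $a_0$ above can be chosen to cover this case for all $Y$. Hence $\eta=0$, and $\widetilde P\in\mathscr S$.

\emph{Step 3: the defects vanish.} Starting from $P^0=\overline P$ and iterating, we obtain a decreasing sequence $P^k\in\mathscr S$ with integrands $\Lambda^k$ and defects $\rho^k$. The deterministic sequence $P^k(0)$ is monotone and bounded, so it converges. Hence $U^k=P^k-P^{k+1}$ satisfies $U^k(0)\to0$. Apply Lemma \ref{le-harnack} to \eqref{step}, with $\gamma=0$ and with the coefficient $c(1+\sqrt\kappa)(1+|\Lambda^k|+|\Lambda^{k+1}|)$. It shows that $\sup_t|U^k|\to0$ in probability, and so in $L^2$ by boundedness. By \eqref{defect},
\[
\E\int_0^T|\rho^{k+1}|\,dt\le(1-h)\,\E\int_0^T|\rho^k|\,dt+\kappa\,\E\Big[\sup_t|U^k|\int_0^T(1+|\Lambda^k|)^2dt\Big].
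\]
The last term tends to $0$ by the Cauchy--Schwarz and energy inequalities. Therefore $\E\int_0^T|\rho^k|\,dt\to0$.

\emph{Step 4: passage to the limit.} For $l>k$ apply Lemma \ref{le-harnack} to $P^k-P^l\ge0$, with $f=F(P^k,\Lambda^k)-F(P^l,\Lambda^l)$, $\rho=0$ and $\gamma=\rho^k-\rho^l$. It follows that $\sup_t|P^k-P^l|\to0$ in $L^2$ as $k,l\to\infty$. By It\^o's formula,
\[
\E\int_0^T|\Lambda^k-\Lambda^l|^2dt\le\E|P^k(T)-P^l(T)|^2+2\E\Big[\sup_t|P^k-P^l|\int_0^T|f|\,dt\Big]+c\,\E\int_0^T|\gamma|\,dt .
\]
The right side tends to $0$, since $\int_0^T|f|\,dt$ is bounded in $L^2$ by the energy inequality. The limit $(P,\Lambda)$ has $P$ continuous and $\|\Lambda\|_{\bmo}\le c_0$. By \As2, $F(P^k,\Lambda^k)\to F(P,\Lambda)$ in $L^1(dt\otimes d\mathbb P)$. By \eqref{defect}, $P(T)=G$. Thus $P$ solves \eqref{bsde}.

It dominates every element of $\mathscr Y$, so it is the maximal solution between the barriers. Reflection gives the minimal one.
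\end{proof}

\subsection{Comparison and uniqueness}
\begin{proof}[Proof of Theorem \ref{th-3}]
Choose $m\in(0,1)$ with $m\be\le P,P'\le m^{-1}\be$. For $\delta\in(0,T]$ let $\eta\ge0$ be the least constant such that $P\le(1+\eta)P'$ on $[T-\delta,T]$. Then $\lambda=1+\eta\le m^{-2}$. On this interval $U=\lambda P'-P\ge0$. By \As3, its drift $-f$ satisfies
\[
f\ge F(\lambda P',\lambda\Lambda')-F(P,\Lambda)-\beta\be,\qquad\beta=c\eta(1+|\Lambda'|).
\]
By Lemma \ref{le-diff}, Lemma \ref{le-max} applies with a constant $\theta$ that does not depend on $\eta$ or $\delta$. Also $\|\beta1_{[T-\delta,T]}\|_{(1)}\le c\eta\sqrt\delta$. Fix $\delta$ so that $c\sqrt\delta\le\theta m/2$.

If $\eta>2\eta_0$, then $U(T)\ge(\eta-\eta_0)P'(T)\ge\frac12m\eta\be$. By \eqref{gain}, $U\ge\frac12\theta m\eta\be\ge\frac12\theta m^2\eta P'$, which contradicts the minimality of $\eta$. Hence $\eta\le2\eta_0$. The same $\delta$ works on each earlier interval, so the estimate holds with $c=2^{\lceil T/\delta\rceil}$. Taking $\eta_0=0$ gives uniqueness.

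For the last assertion, apply Theorem \ref{th-2} with $\underline P=s\exp(-c'(T-t))\be$ and $\overline P=s^{-1}\exp(c'(T-t))\be$, where $s>0$ is small.
\end{proof}

\subsection{Classification of matrix-valued generators}
The following algebraic fact forces the Riccati form.

\begin{lemma}\label{le-alg}
Let $n\ge2$ and let $\Psi:(\Sy^n)^d\to\Sy^n$ be continuous. Suppose that $\la\Psi(\Lambda+V)x,x\ra=\la\Psi(\Lambda)x,x\ra$ whenever $Vx=0$. Then
\[
\Psi(\Lambda)=\bQ+\bC^\top\Lambda+\Lambda^\top\bC+\Lambda^\top\bM\Lambda
\]
for unique $\bQ\in\Sy^n$, $\bC\in\R^{nd\times n}$ and $\bM\in\Sy^{nd}$.
\end{lemma}
\begin{proof}
The hypothesis is preserved by mollification, and the functions in the conclusion form a finite-dimensional space. So we may assume that $\Psi$ is smooth. Let $\partial_{j,v}$ be the derivative with respect to $\Lambda^j$ in the direction $vv^\top$. These directions span $(\Sy^n)^d$. By hypothesis, any derivative of $\Psi$ that contains $\partial_{j,v}$ vanishes on $v^\perp$ as a quadratic form.

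If $u,v,w$ are pairwise linearly independent, the form $\partial_{j,u}\partial_{k,v}\partial_{l,w}\Psi$ vanishes on three distinct hyperplanes, so it is zero. Such triples are dense because $n\ge2$. Hence $\Psi$ is a polynomial of degree at most two.

A real polynomial $p$ that vanishes wherever $\la v,x\ra=0$ is divisible by $\la v,x\ra$. Indeed, division in the variable $v_1$ gives $x_1^Np=\la v,x\ra p_1+p_2$, with $p_2$ independent of $v_1$. Then $p_2=0$ whenever $x_1\ne0$, so $p_2\equiv0$; and $\la v,x\ra$ is irreducible for $n\ge2$. Comparing degrees in each vector variable, we find matrices $\bC^j$ and $\bM^{jk}=(\bM^{kj})^\top$ with
\[
\la\partial_{j,v}\Psi(0)x,x\ra=2\la v,x\ra\la v,\bC^jx\ra,\qquad\la\partial_{j,u}\partial_{k,v}\Psi\,x,x\ra=2\la u,x\ra\la v,x\ra\la u,\bM^{jk}v\ra .
\]
Since $vv^\top x=\la v,x\ra v$, Taylor's formula gives the stated expression. The coefficients are unique because, for $x\neq0$, the vector $\Lambda x$ ranges over all of $\R^{nd}$.
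\end{proof}

\begin{proof}[Proof of Theorem \ref{th-4}]
View $\Delta\in\partial\cC$ as a block diagonal matrix. If its kernel has dimension at least two, then $\cC$ has several supporting hyperplanes at $\Delta$, so $\Delta$ is not regular. Otherwise the kernel is spanned by a unit vector $x$ in one block $i$. The Schur complement formula then shows that $\Delta$ is regular, with $\nu_\Delta=xx^\top$ in block $i$. Moreover, $V^j\perp\nu_\Delta$ means that $V_i^jx=-\Delta_iy^j$ for some $y^j$, and then $\frac12\II_\Delta(V^j)=\la\Delta_iy^j,y^j\ra$. So \Qc\ says that
\begin{equation}\label{Qmat}
\la F_i(P,\Lambda)x,x\ra\le\la F_i(P+\Delta,\Lambda+V)x,x\ra+\la\Delta_iy,y\ra
\end{equation}
whenever $\Delta\ge0$, $|x|=1$, $\Delta_ix=0$, $V_ix+\Delta_iy=0$ and $\dim\ker\Delta=1$.

The last restriction can be dropped. Let $\Pi$ equal $I-xx^\top$ in block $i$ and $I$ in the other blocks. Replace $\Delta$ by $\Delta+\delta\Pi$ and $V_i^j$ by $V_i^j-\delta(\Pi_iy^jx^\top+x(\Pi_iy^j)^\top)$, and let $\delta\downarrow0$.

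Taking $\Delta=0$ and $y=0$ in \eqref{Qmat}, and exchanging $\Lambda$ with $\Lambda+V$, shows that $\la F_i(P,\Lambda)x,x\ra$ depends on $\Lambda$ only through $\Lambda_ix$. Lemma \ref{le-alg} gives \eqref{form}. Given \eqref{form}, we have $\la F_ix,x\ra=h_i(P;x,\Lambda_ix)$, so \eqref{Qmat} is equivalent to \eqref{ineq}. The equivalence in the theorem now follows from Theorem \ref{th-1}.

(a) By the uniqueness in Lemma \ref{le-alg}, the entries of $\bQ_i,\bC_i,\bM_i$ are fixed linear combinations of the entries of finitely many values of $F_i(t,P,\cdot)$. By \As1 they are bounded and Lipschitz in $P$ on compact sets. This gives \As2.

(b) Letting $x\to0$ in \eqref{ineq}, we obtain for singular $\Delta_i$
\[
\la\bM_i(P)z,z\ra\le\la\bM_i(P+\Delta)(z-\Delta_iy),z-\Delta_iy\ra+\la\Delta_iy,y\ra .
\]
Since $n\ge2$, every $\Delta\ge0$ is a sum of two elements of $\cC$ with singular $i$th block. Applying the inequality twice with the same $y$ extends it to all $\Delta\ge0$; the intermediate point lies in $\cO$ by order-convexity. For $\Delta>0$, the choice $z=\Delta_iy$ gives $\bM_i(P)\le\Delta_i^{-1}$, and $z=0$ gives $\bM_i(P+\Delta)\ge-\Delta_i^{-1}$. These are the stated bounds. If $\cO=\HH$, take $P^\pm=P\pm sI$ and let $s\to\infty$ to get $\bM_i=0$.

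(c) For $P,\lambda P$ in a compact subset of $\inn\cC$,
\[
F_i(\lambda P,\lambda\Lambda)-\lambda F_i(P,\Lambda)=\lambda\Lambda_i^\top\big(\lambda\bM_i(\lambda P)-\bM_i(P)\big)\Lambda_i+O\big((\lambda-1)(1+|\Lambda|)\big).
\]
This gives \As3. If $F$ is concave, so is $\Lambda_i^\top\bM_i(P)\Lambda_i=\lim_{s\to\infty}s^{-2}F_i(P,s\Lambda)$. Hence $\lambda\mapsto\lambda^2\la\bM_i(\lambda P)z,z\ra$ is concave on $(0,\infty)$. It tends to $0$ at $0$, because (b) gives $-P_i^{-1}\le\bM_i(P)\le0$ on $\inn\cC$. So its quotient by $\lambda$ is nonincreasing.
\end{proof}

\begin{example}\label{ex-non}
Order preservation alone does not give uniqueness. Take $\ell=d=1$, $n\geq 2$ and $\cO=\{P>0\}$. Let $B$ be the process $\int_0^t(T-s)^{-1/2}dW(s)$, stopped when it reaches $\pm\pi/2$; this happens before $T$. For small $\eps>0$ and $s>0$ put
\[
s_1=2+B,\qquad s_2=s_1-\eps\cos B,\qquad\gamma(t,s)=\frac{n(s_1-s)^+}{2(1+\eps\sin B)^2-n\eps s_2\cos B},\qquad m=\frac\gamma{1+s\gamma}.
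\]
Let $F=-m(t,\tr P)\Lambda^2$, which satisfies \As1.

To check \eqref{ineq}, write $m,m'$ for the values at $P$ and $P+\Delta$. The case $m'=0$ is trivial. Otherwise $1/m'\ge1/m+\tr\Delta$, since $\gamma$ is nonincreasing in $s$. Then \eqref{ineq} follows from
\[
|z-\Delta y|^2\le(1/m+\tr\Delta)\big(m|z|^2+\la\Delta y,y\ra\big).
\]
So $F$ is order-preserving. Now $m(t,s_1)=0$ and $m(t,s_2)=n\eps\cos B/(2(1+\eps\sin B)^2)$. By It\^o's formula, $s_1I/n$ and $s_2I/n$ are distinct solutions with the same terminal value.
\end{example}

\subsection{The adjoint equation, optimal control and optimal value}
\begin{proof}[Proof of Theorem \ref{th-5}]
We use the standard device of adjoining a constant coordinate to the state. For $\hat x=(x,x_0)\in\R^{n+1}$ and $u\in\R^m$, put in regime $i$
\[
w=\la Q(x-qx_0),x-qx_0\ra+\la R(u-rx_0),u-rx_0\ra .
\]
Let $\xi_0\in\R^{n+1}$ and $\xi_1\in\R^{(n+1)d}$ be $Ax+Bu+bx_0$ and $Cx+Du+\sigma x_0$, with a zero appended to each block. Choose $\delta>0$ with $\widetilde R:=R-\delta D^\top D\ge\frac12\lambda_0I$. On $\cO=\{\hat P>-\delta I\}\subset(\Sy^{n+1})^\ell$, define $F$ by \eqref{form} with
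\begin{equation}\label{ham}
h_i(\hat P;\hat x,z)=\min_u\big\{w+2\la\hat P_i\hat x,\xi_0\ra+\la\hat P_i\xi_1,\xi_1\ra+2\la\xi_1,z\ra\big\}+\sum_jq_{ij}\la\hat P_j\hat x,\hat x\ra .
\end{equation}
Then \As1 holds. The terminal value $\hat G_i\ge0$ is the matrix of the form $\la G(x-gx_0),x-gx_0\ra$.

\emph{The enlarged equation.} Let $\Delta\ge0$ and $\Delta_i\hat x=0$. For each fixed $u$, passing from the left to the right side of \eqref{ineq} adds
\[
\la\Delta_i(\xi_1-y),\xi_1-y\ra+\sum_{j\ne i}q_{ij}\la\Delta_j\hat x,\hat x\ra\ge0
\]
to the expression in \eqref{ham}. So $F$ is order-preserving by Theorem \ref{th-4}. Since $w\ge0$, the zero process is a subsolution. Taking $u=0$ gives $F(t,sI,0)\le csI$ for $s\ge1$, so $s\exp(c(T-t))I$ is a supersolution. It dominates $\hat G$ at $T$ for large $s$. Theorem \ref{th-2} provides a solution $\hat P\ge0$.

In the variable $\widetilde P=\hat P+\delta I>0$ we have $\bM_i=-\hat D(\widetilde R+\hat D^\top\widetilde P_i\hat D)^{-1}\hat D^\top$, where $\hat D$ is $D$ with zero rows appended. For $\lambda\ge1$,
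\[
\lambda\bM_i(\lambda\widetilde P)=-\hat D(\lambda^{-1}\widetilde R+\hat D^\top\widetilde P_i\hat D)^{-1}\hat D^\top\le\bM_i(\widetilde P).
\]
By Theorems \ref{th-4}(c) and \ref{th-3}, the enlarged equation has at most one solution in $\cO$ for any terminal value.

\emph{Its blocks.} Write
\[
\hat P_i=\begin{pmatrix}P_i&-K_i\\-K_i^\top&k_i\end{pmatrix},\qquad\hat\Lambda^j_i=\begin{pmatrix}\Lambda^j_i&-L^j_i\\-(L^j_i)^\top&\zeta^j_i\end{pmatrix}.
\]
For $\hat x=(x,1)$ and $z=\hat\Lambda_i\hat x$, the terms of \eqref{ham} that contain $u$ are $\la\cR u,u\ra+2\la u,\cR\Gamma x+\psi\ra$. They are minimized by $u=-\Gamma x-\cR^{-1}\psi$. Collecting powers of $x$ shows that the enlarged equation consists of \eqref{sre}, \eqref{adj} and
\begin{equation}\label{const}
dk_i=-\Big[\pi_i+\sum_jq_{ij}k_j\Big]dt+\zeta_i\,dW,\qquad k_i(T)=\la G(i)g(i),g(i)\ra .
\end{equation}
This proves existence for \eqref{sre} and \eqref{adj}.

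If $P\ge0$ solves \eqref{sre} in the stated class, then $\operatorname{diag}(P,0)$ solves the enlarged equation with $b,\sigma,q,r,g$ equal to zero. So $P$ is unique. Given a solution $(K,L)$ of \eqref{adj} in the stated class, we have $\|\pi\|_{(1)}<\infty$. Hence the constant-coefficient linear system \eqref{const} has a bounded solution with $\|\zeta\|_{\bmo}<\infty$. Adding one constant to all the $k_i$ changes only the terminal value. If this constant is large, then $\hat P\ge-\frac\delta2I$. Two solutions of \eqref{adj} therefore give two solutions of the enlarged equation in $\cO$ with the same terminal value, and so they coincide.

\emph{Verification.} Let $\hat X=(X,1)$ and $v_0=\la\hat P_{i_0}(0)\hat X(0),\hat X(0)\ra$. For any pathwise square-integrable control put $\bar u=u+\Gamma X+\cR^{-1}\psi$. By It\^o's formula and \eqref{ham},
\[
\la\hat P_{\alpha_t}(t)\hat X(t),\hat X(t)\ra+\int_0^t\big(w-\la\cR\bar u,\bar u\ra\big)ds
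\]
is a local martingale in the filtration of $(W,\alpha)$, starting at $v_0$. For admissible $u$ we have $\E\sup_t|X|^2<\infty$, so localization gives $J(u)\ge v_0$.

The closed-loop equation is linear with pathwise square-integrable coefficients, so it has a unique solution. Along it $\bar u=0$, and the local martingale is nonnegative. Hence $J(u^*)\le v_0$. Since $R\ge\lambda_0I$, the control $u^*$ is square integrable, and it is optimal. Finally, \eqref{const} gives $k_{i_0}(0)=\E[\la Gg,g\ra+\int_0^T\pi_{\alpha_t}\,dt]$, so $v_0$ is the stated value.
\end{proof}

\end{document}
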